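# A short convergence proof for a distributed discrete-time event-triggered economic dispatch algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of Jin, Qiu and Weng for their event-triggered economic dispatch algorithm. Their assumptions are kept: the costs have second derivatives in $[\sigma,\Theta]$ with $\sigma>0$, the graph is undirected and connected, communication is reliable, and the only constraint is the power balance, which holds initially. Differencing the algorithm once shows that its increments contract up to a geometrically small error, and exponential convergence follows by summing them. No Lyapunov function is used, and the optimal dispatch is obtained as the limit. The argument works for every step size $0<\varepsilon<2/(\Theta\lambda_n^2)$, where $\lambda_n$ is the largest Laplacian eigenvalue. This range is more than four times as long as the original one, and it cannot be enlarged for this class of costs.

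*Keywords:* Economic dispatch; Distributed algorithm; Event-triggered communication; Contraction; Exponential convergence

## 1. Introduction

The economic dispatch problem (EDP) asks how a given load should be shared among generators at the least total cost. At the optimum all generators have the same marginal cost. This suggests a distributed method in which neighbors compare marginal costs and shift power accordingly. Event-triggered versions of such methods save messages, because a generator reports a value only after it has drifted far enough from the last report.

Without triggering, methods of this kind are well understood. Xiao and Boyd [2] obtained convergence conditions and rates for weighted gradient methods that preserve the total resource. Ghadimi, Shames and Johansson [3] studied these methods and their multi-step variants through the eigenvalues of the weighted Hessian. For average consensus, Seyboth, Dimarogonas and Johansson [4] used exponentially decaying thresholds and treated the triggering error as an input to a stable system. Linear convergence with decaying thresholds was proved for a primal-dual method by Liu, Li and Shi [5]. Other discrete-time event-triggered algorithms for equality-constrained problems were analyzed with Lyapunov functions by Gu, Yu and Jiang [6] and, recently, by Li, Shi, Qin and Wang [7].

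The closest work is that of Jin, Qiu and Weng [1], whose algorithm and theorem are the subject of this paper. Under the assumptions of Section 2, they proved exponential convergence for $0<\varepsilon<1/(1+2\Theta\lambda_n^2)$. Their proof takes the cost gap as a Lyapunov function, expands it to second order, and separates the cross terms by repeated use of Young's inequality. It then quotes a lower bound for the gradient in terms of the cost gap and solves a recursion with two forcing terms. We know of no other proof of their theorem.

The proof given here follows the increments of the iteration instead. Its ingredients are classical. The eigenvalue estimate for a gradient step is the one in Polyak [8] and in Garrigos and Gower [9, Theorem 3.6]. Summing successive increments is the idea of Banach's fixed point argument [10], and the triggering errors are treated as in [4]. Under the assumptions of [1], the contributions are: (1) a proof of the whole theorem of [1], including its rate, from one identity, one eigenvalue estimate and one geometric series; (2) the extension, by the same proof, to $0<\varepsilon<2/(\Theta\lambda_n^2)$, with an example showing that this bound is sharp for the class of costs considered.

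Section 2 fixes the setting and proves the eigenvalue estimate. Section 3 recalls the algorithm and proves the theorem. Section 4 evaluates the bounds on the example of [1], and Section 5 concludes.

*Notation:* $\mathbf 1$ is the all-ones vector in $\mathbf R^n$ and $I$ is the identity matrix. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, and $\lfloor t\rfloor$ is the integer part of $t$. For any sequence $z$, we write $\Delta z(k)=z(k+1)-z(k)$.

## 2. Preliminaries and problem formulation

### 2.1. Algebraic graph theory

Consider a connected undirected graph on $n\ge2$ nodes, with weights $a_{ij}=a_{ji}>0$ on edges and $a_{ij}=0$ elsewhere. Its Laplacian $L$ is given by $(Lv)_i=\sum_j a_{ij}(v_i-v_j)$. It is symmetric, its kernel is spanned by $\mathbf 1$, and its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Hence $L$ maps $\mathbf R^n$ into
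$$S=\{v\in\mathbf R^n:\mathbf 1^Tv=0\},$$
and $\lambda_2\|v\|\le\|Lv\|\le\lambda_n\|v\|$ for every $v\in S$.

### 2.2. Useful lemma

For $0<\sigma\le\Theta$ and $\varepsilon>0$, put
$$q=\max\{1-\varepsilon\sigma\lambda_2^2,\ \varepsilon\Theta\lambda_n^2-1\}.\tag{1}$$
Then $q\ge0$, and $q<1$ exactly when $\varepsilon<2/(\Theta\lambda_n^2)$.

**Lemma 1.** *If $H$ is diagonal with diagonal entries in $[\sigma,\Theta]$, then $\|(I-\varepsilon LHL)v\|\le q\|v\|$ for all $v\in S$.*

**Proof.** The matrix $I-\varepsilon LHL$ is symmetric and maps $S$ into $S$, so $S$ has an orthonormal basis of its eigenvectors. A unit eigenvector $v\in S$ has eigenvalue $1-\varepsilon(Lv)^TH(Lv)$. This lies in $[1-\varepsilon\Theta\lambda_n^2,\ 1-\varepsilon\sigma\lambda_2^2]\subseteq[-q,q]$. ∎

### 2.3. Problem formulation

Generator $i$ produces power $P_i$ at cost $C_i(P_i)$, and the total demand is $P_D$. The EDP is
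$$\min_{P\in\mathbf R^n}\ C(P)=\sum_{i=1}^nC_i(P_i)\qquad\text{subject to}\qquad\mathbf 1^TP=P_D.\tag{2}$$
A vector satisfying the constraint is called feasible. The following assumptions are those of [1].

**Assumption 1.** Each $C_i$ is twice continuously differentiable on $\mathbf R$, with $0<\sigma\le C_i''\le\Theta$. Equivalently, $\sigma I\le\nabla^2C\le\Theta I$.

**Assumption 2.** The generators communicate over a fixed, undirected, connected graph.

**Assumption 3.** Every message arrives unaltered and without delay.

The costs in [1] are the quadratics $C_i(P_i)=\alpha_iP_i^2+\beta_iP_i+\gamma_i$. We use only Assumption 1.

### 2.4. Event-triggered communication mechanism

Node $i$ holds two variables $x_i(k)$ and $y_i(k)$, whose most recently broadcast values are $\hat x_i(k)$ and $\hat y_i(k)$. The triggering errors are
$$e(k)=\hat x(k)-x(k),\qquad\varsigma(k)=\hat y(k)-y(k).$$
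Both variables are broadcast at $k=0$. At each later step, a variable is broadcast if its trigger function, evaluated with the previously broadcast value, is positive. A broadcast resets the corresponding error to zero. Zeno behavior means infinitely many broadcasts in a bounded time interval.

## 3. Algorithm and convergence analysis

### 3.1. Distributed discrete-time event-triggered algorithm

The trigger functions of [1] for $x_i$ and $y_i$ are
$$F_i=e_i^2(k)-\gamma\alpha^{\lfloor\omega k\rfloor},\qquad G_i=\varsigma_i^2(k)-\mu\beta^{\lfloor\tau k\rfloor},\tag{3}$$
where $\alpha,\beta,\omega,\tau\in(0,1)$ and $\gamma,\mu>0$. (Our $\tau$ is called $\sigma$ in [1], where that letter has two uses.) In matrix form, the algorithm is
$$\begin{cases}P(k)=P^0-L\hat y(k),\\ x(k)=\nabla C(P(k)),\\ y(k+1)=y(k)+\varepsilon L\hat x(k).\end{cases}\tag{4}$$
Here $P^0$ is any feasible vector and $y(0)$ is arbitrary. The choice $y(0)=0$ gives $P(0)=P^0$, as in [1]. Within step $k$, each node tests $G_i$, computes $P_i(k)$ and $x_i(k)$, tests $F_i$, and computes $y_i(k+1)$.

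**Remark 1.** After the tests we have $F_i\le0$ and $G_i\le0$, since each error either passed its test or was reset to zero. As $\lfloor t\rfloor>t-1$, it follows that
$$\|e(k)\|\le br^k,\qquad\|\varsigma(k)\|\le br^k,\tag{5}$$
where $r=\max\{\alpha^{\omega/2},\beta^{\tau/2}\}<1$ and $b=\sqrt{n\max\{\gamma/\alpha,\mu/\beta\}}$. The convergence proof uses nothing else about the triggers.

### 3.2. Convergence analysis

**Theorem 1.** *Let Assumptions 1–3 hold and let $0<\varepsilon<2/(\Theta\lambda_n^2)$. Fix any $\rho\in(q,1)$ with $\rho\ge r$. Then problem (2) has a unique solution $P^*$. For any feasible $P^0$ and any $y(0)$, algorithm (4) with triggers (3) has no Zeno behavior, every $P(k)$ is feasible, $y(k)$ converges, and there is a constant $K$ such that for all $k\ge0$,*
$$\|P(k)-P^*\|\le K\rho^k,\qquad0\le C(P(k))-C(P^*)\le\tfrac{\Theta}{2}K^2\rho^{2k}.\tag{6}$$

**Proof.** Broadcasts occur only at integer times, so there is no Zeno behavior. Every $P(k)$ is feasible because $\mathbf 1^TL=0$.

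*The increments decay.* By the mean value theorem for each $C_i'$, we have $\Delta x(k)=H_k\Delta P(k)$, with $H_k$ diagonal and its diagonal entries in $[\sigma,\Theta]$. Differencing (4) therefore gives
$$\Delta x(k)=-H_kL\big(\Delta y(k)+\Delta\varsigma(k)\big),\qquad\Delta y(k+1)-\Delta y(k)=\varepsilon L\big(\Delta x(k)+\Delta e(k)\big).$$
Substituting the first equation into the second yields
$$\Delta y(k+1)=(I-\varepsilon LH_kL)\,\Delta y(k)+w(k),\tag{7}$$
where $w(k)=\varepsilon L\big(\Delta e(k)-H_kL\Delta\varsigma(k)\big)$. By (5), $\|w(k)\|\le cr^k$ with $c=2\varepsilon\lambda_n(1+\Theta\lambda_n)b$. Since $\Delta y(k)=\varepsilon L\hat x(k)$ lies in $S$, Lemma 1 gives
$$\|\Delta y(k+1)\|\le q\|\Delta y(k)\|+c\rho^k.$$
Let $M=\max\{\|\Delta y(0)\|,\ c/(\rho-q)\}$. Then $qM+c\le M\rho$, so $\|\Delta y(k)\|\le M\rho^k$ by induction.

*The iterates converge.* Summing the increments shows that $y(k)$ has a limit $y^*$, with $\|y(k)-y^*\|\le M\rho^k/(1-\rho)$. Define the feasible vector $P^*=P^0-Ly^*$. Then
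$$\|P(k)-P^*\|=\big\|L\big(y(k)-y^*+\varsigma(k)\big)\big\|\le K\rho^k,\qquad K=\lambda_n\Big(\frac{M}{1-\rho}+b\Big).$$

*The limit is optimal.* Letting $k\to\infty$ in $\Delta y(k)=\varepsilon L\big(\nabla C(P(k))+e(k)\big)$ gives $L\nabla C(P^*)=0$. Thus $\nabla C(P^*)$ is a multiple of $\mathbf 1$, and so is orthogonal to $P-P^*$ for every feasible $P$. For such $P$, Taylor's formula gives
$$\tfrac{\sigma}{2}\|P-P^*\|^2\le C(P)-C(P^*)\le\tfrac{\Theta}{2}\|P-P^*\|^2.$$
The left inequality shows that $P^*$ is the unique solution of (2). Taking $P=P(k)$ completes (6). ∎

**Remark 2** (The theorem of [1] and its rate). Suppose that $0<\varepsilon<1/(1+2\Theta\lambda_n^2)$, as in [1, Theorem 1]. Then $\varepsilon\Theta\lambda_n^2<1/2$, so Theorem 1 applies and $q=1-\varepsilon\sigma\lambda_2^2$. The estimate [1, Eq. (14)] bounds the cost gap by a combination of $\nu^k$, $\alpha^{\omega k}$ and $\beta^{\tau k}$, where
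$$\nu=1-\tfrac12\xi\sigma\lambda_2^2,\qquad\xi=\varepsilon-(1+2\Theta\lambda_n^2)\varepsilon^2\in(0,\varepsilon).$$
Since $q<\nu<\sqrt\nu<1$, we may take $\rho=\max\{\sqrt\nu,r\}$. Then (6) gives
$$C(P(k))-C(P^*)=O\big(\max\{\nu,\alpha^\omega,\beta^\tau\}^k\big),$$
which is the rate of [1]. This includes the cases $\nu=\alpha^\omega$ and $\nu=\beta^\tau$, in which the closed form in [1] is undefined.

**Remark 3** (What differencing removes). Identity (7) involves neither the cost values nor the optimum. No squared norm is expanded, so there are no cross terms to estimate, and no inequality between gradient and cost gap is needed. One could instead adapt the textbook argument [8,9] to the distance $\|y(k)-y^*\|$. That route must first establish a minimizer and its multiplier rule. It must also select a suitable $y^*$, because $C(P^0-Ly)$ is constant along $\mathbf 1$ and so is not strongly convex in $y$. The increments lie in $S$ automatically, and their sum constructs $y^*$.

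**Remark 4** (Sharpness of the step size). With zero triggering errors, (4) becomes $P(k+1)=P(k)-\varepsilon L^2\nabla C(P(k))$. This is a weighted gradient method [2,3], and $2/(\Theta\lambda_n^2)$ is its usual stability bound. Triggering does not allow a larger one.

To see this, fix the graph, the trigger parameters and any $\varepsilon\ge2/(\Theta\lambda_n^2)$. Take $C_i(P_i)=\Theta P_i^2/2$, so that $H_k=\Theta I$ and the solution is $P^*=(P_D/n)\mathbf 1$. Let $v$ be a unit eigenvector of $L$ for $\lambda_n$, and start from $y(0)=0$ and $P^0=P^*+tv$. Identity (7) and the bound $\|w(k)\|\le cr^k$ hold for every $\varepsilon>0$, with $c$ independent of $t$. Hence $s_k=v^T\Delta y(k)$ satisfies
$$s_0=\varepsilon\Theta\lambda_nt,\qquad|s_{k+1}|\ge(\varepsilon\Theta\lambda_n^2-1)|s_k|-cr^k\ge|s_k|-cr^k.$$
For large $t$, this gives $|s_k|\ge s_0-c/(1-r)>0$ for all $k$. But $P(k)\to P^*$ would force $\Delta y(k)\to\varepsilon L\nabla C(P^*)=0$. So the algorithm does not converge to the solution.

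## 4. Numerical example

We evaluate the bounds on the six-generator example of [1]; no new simulation is reported. The graph there has $\lambda_2=1$ and $\lambda_n=5$, and the quadratic coefficients $\alpha_i$ range from $0.072$ to $0.105$. Since $C_i''=2\alpha_i$, the best constants in Assumption 1 are $\sigma=0.144$ and $\Theta=0.21$.

**Case 1: Guaranteed rate.** The simulation in [1] uses $\varepsilon=0.1$, $\alpha=0.85$, $\beta=0.79$, $\omega=0.19$ and $\tau=0.13$. These values give $q=0.9856$ and $r<0.985$, so $\rho=0.986$ is admissible. By Theorem 1, the dispatch error is $O(0.986^k)$ and the cost gap is $O(0.9722^k)$.

**Case 2: Comparison of the bounds.** On these data, the theorem of [1] requires $\varepsilon<1/11.5\approx0.087$, whereas Theorem 1 requires $\varepsilon<2/5.25\approx0.381$. The simulation in [1] sets $\Theta=0.105$, which is half the largest second derivative. With the correct $\Theta$, its step size $0.1$ lies outside the original range but inside the range of Theorem 1. Throughout the original range, $\xi\le1/46$, so the factor $\nu$ of [1] exceeds $0.998$.

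## 5. Conclusion

Under Assumptions 1–3 and from a feasible start, the increments of the algorithm of Jin, Qiu and Weng obey a linear recursion with a geometrically small input. This recursion is contractive for $0<\varepsilon<2/(\Theta\lambda_n^2)$. Summing it proves their theorem, recovers their rate, and gives the sharp step-size range for the class of costs in Assumption 1. The argument relies on a fixed symmetric Laplacian and on the absence of generator limits. Directed graphs, delays and capacity constraints are not treated here.
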